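# A short convergence proof for the interior-point gradient method for totally nonnegative least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merritt and Zhang proved that their interior-point gradient method converges to the solution of every totally nonnegative least squares problem whose matrix has full column rank. We give a shorter, self-contained proof under the same hypotheses. The squared distance to an arbitrary limit point, in the norm defined by the matrix, becomes eventually nonincreasing once a multiple of the objective is added to it. This yields convergence of the iterates without any study of the set of limit points. A ratio test then shows that the limit is optimal.

## 1 Introduction

Let $A\in\mathbb{R}^{m\times n}$ have full column rank and let $b\in\mathbb{R}^m$. This note concerns the least squares problem

$$\min_{x\ge 0}\; q(x)\equiv\frac12\|Ax-b\|^2 \tag{1}$$

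under the sign conditions of Merritt and Zhang (Ref. 1).

**Definition 1.** *Problem (1) is totally nonnegative when $A\ge0$, every row and column of $A$ contains a positive entry, and $b>0$.*

Since $q$ is strictly convex, a point $x$ is the unique solution of (1) as soon as it satisfies the KKT conditions

$$x\ge0,\qquad \nabla q(x)\ge0,\qquad x\circ\nabla q(x)=0, \tag{2}$$

where $\nabla q(x)=A^TAx-A^Tb$ and $\circ$ denotes the entrywise product.

The interior-point gradient (IPG) method of Ref. 1 performs a line search along a diagonally scaled negative gradient. With unit steps it would be the multiplicative update of Refs. 2-3, whose convergence is known (Ref. 4). The line search, however, permits longer steps, which may cover any fraction less than one of the distance to the boundary. Merritt and Zhang report that results for a wider class of IPG methods appear in Ref. 5, which we have not consulted. For the related entropic Bregman gradient method with suitably bounded steps, convergence of bounded iterate sequences was recently derived from a scaled Kurdyka–Łojasiewicz inequality (Ref. 6).

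The main difficulty is to show that the whole IPG sequence converges. The proof in Ref. 1 shows in turn that the directional derivatives tend to zero, that every limit point satisfies complementarity, and that limit points are isolated. It then extracts a subsequence that jumps between two limit points, and contradicts strict convexity. The shortest alternative known to us uses Ostrowski's theorem that a bounded sequence with vanishing steps has a connected set of limit points (Ref. 7). In addition to that theorem, it requires proofs that the steps vanish, that limit points satisfy complementarity, and that only finitely many points do so.

The proof below replaces each of these chains by one inequality, namely (6). It fixes an arbitrary limit point and proves convergence to it before anything is known about complementarity or about other limit points.

Section 2 recalls the algorithm and the theorem, Section 3 contains the proof, and Section 4 records two by-products. Throughout, $\|\cdot\|$ is the Euclidean norm, vector inequalities hold entrywise, and $x_i^k$ is entry $i$ of iterate $k$.

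## 2 The Interior-Point Gradient Algorithm

The method of Ref. 1 is as follows.

**IPG Algorithm:**

Fix $x^0>0$ and $\tau\in(0,1)$. For $k=0,1,2,\dots$:

1. Form the gradient, the scaling and the direction,
$$g^k=\nabla q(x^k),\qquad d_i^k=\frac{x_i^k}{(A^TAx^k)_i},\qquad p^k=-d^k\circ g^k.$$
2. With any $\tau_k\in[\tau,1)$, let $\alpha_k=\min(\tau_k\hat\alpha_k,\alpha_k^*)$, where
$$\hat\alpha_k=\sup\{\alpha: x^k+\alpha p^k\ge0\}\in(0,\infty],\qquad \alpha_k^*=\frac{-(g^k)^Tp^k}{\|Ap^k\|^2}.$$
3. Move to $x^{k+1}=x^k+\alpha_kp^k$.

For a totally nonnegative problem these steps are well defined. The columns of $A$ are nonnegative and nonzero, so $A^Tb>0$, and $x^k>0$ gives $A^TAx^k>0$ and $d^k>0$. If $g^k=0$, then $x^k$ satisfies (2) and the method stops at the solution; we assume from now on that this never happens. Then $(Ax^k-b)^TAp^k=(g^k)^Tp^k<0$, so $0<\alpha_k^*<\infty$. Hence $0<\alpha_k<\hat\alpha_k$, and $x^{k+1}>0$.

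**Theorem 1** (Merritt and Zhang). *Suppose that (1) is totally nonnegative and that $A$ has full column rank. For every $x^0>0$, every $\tau\in(0,1)$ and every choice of $\tau_k\in[\tau,1)$, the IPG iterates converge to the unique solution of (1).*

## 3 Proof of Convergence

We use two lemmas. The first reproves two elementary estimates from Ref. 1. The bound on $\|Ap\|^2$ in its proof is the usual majorization behind multiplicative updates (see Ref. 3).

**Lemma 1.** *Under the hypotheses of Theorem 1, for every $k$ we have $\alpha_k\ge\tau$ and*

$$q(x^{k+1})-q(x^k)\le\frac{\alpha_k}{2}(g^k)^Tp^k\le0. \tag{3}$$

*Proof.* We suppress the index $k$. Since $x+p=d\circ A^Tb>0$, we have $\hat\alpha\ge1$. The Cauchy–Schwarz inequality, applied to each row of $A\ge0$, gives

$$\|Ap\|^2\le\sum_{j=1}^m(Ax)_j\sum_{i=1}^nA_{ji}\frac{p_i^2}{x_i}=\sum_{i=1}^n\frac{p_i^2}{d_i}=-g^Tp.$$

Thus $\alpha^*\ge1$, and so $\alpha\ge\tau$. Finally, $\alpha\le\alpha^*$ means that $\alpha\|Ap\|^2\le-g^Tp$, whence

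$$q(x+\alpha p)-q(x)=\alpha\,g^Tp+\frac{\alpha^2}{2}\|Ap\|^2\le\frac{\alpha}{2}\,g^Tp\le0.\qquad\square$$

The proof of the second lemma is the contribution of this note. It draws on two familiar ideas. One is to trap a descent sequence near a point, as in the capture theorem for isolated local minimizers (Ref. 8). The other, used in the analysis of affine scaling (Refs. 9-10), is that the decrease of the objective controls the motion of those coordinates whose gradient entries stay away from zero. The function $V$ below combines them at a point that is not yet known to be a minimizer.

**Lemma 2.** *Under the hypotheses of Theorem 1, the sequence $\{x^k\}$ converges.*

*Proof.* By (3), the values $q(x^k)$ are nonincreasing. As $A$ has full column rank, $\{x^k\}$ is therefore bounded. Let $z$ be any limit point, so that $q(x^k)\ge q(z)$ for all $k$. Put $h=\nabla q(z)$ and

$$V(x)=4\,\big(q(x)-q(z)\big)-h^T(x-z).$$

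The identity $q(x)-q(z)-h^T(x-z)=\frac12\|A(x-z)\|^2$ gives

$$V(x^k)=3\,\big(q(x^k)-q(z)\big)+\frac12\|A(x^k-z)\|^2\ \ge\ \frac12\|A(x^k-z)\|^2. \tag{4}$$

In particular, $g^k-h=A^TA(x^k-z)$ is small whenever $V(x^k)$ is small. Hence there is an $\epsilon>0$, independent of $k$, such that

$$V(x^k)<\epsilon\quad\Longrightarrow\quad |h_i|\le2|g_i^k|\ \text{ for all } i. \tag{5}$$

(Indices with $h_i=0$ impose no condition on $\epsilon$.) Whenever $V(x^k)<\epsilon$, it follows from (3) and (5) that

$$V(x^{k+1})-V(x^k)\le\alpha_k(2g^k-h)^Tp^k=-\alpha_k\sum_{i=1}^nd_i^k\Big(2(g_i^k)^2-h_ig_i^k\Big)\le0. \tag{6}$$

A subsequence of $\{V(x^k)\}$ tends to $V(z)=0$. So some term is below $\epsilon$, and by (6) the sequence is nonincreasing from that term on. Therefore $V(x^k)\to0$. By (4), $Ax^k\to Az$, and full column rank gives $x^k\to z$. $\square$

It remains to identify the limit. We apply to both signs of the gradient a quantitative form of the sign argument that ends the proof in Ref. 1.

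**Proof of Theorem 1:**

Let $z\ge0$ be the limit given by Lemma 2, so that $g^k\to h=\nabla q(z)$. Fix an index $i$ and write the update as

$$\frac{x_i^{k+1}}{x_i^k}=1-t_kg_i^k,\qquad t_k=\frac{\alpha_k}{(A^TAx^k)_i}.$$

Since $\alpha_k\ge\tau$ and the iterates are bounded, there is a $\delta>0$ with $t_k\ge\delta$ for all $k$.

If $h_i<0$, the ratio is eventually at least $1+\delta|h_i|/2$, so $x_i^k\to\infty$, contrary to boundedness. If $h_i>0$, the ratio is positive and eventually at most $1-\delta h_i/2$, so $x_i^k\to0$ and $z_i=0$. Thus $h\ge0$ and $z\circ h=0$, and $z$ satisfies (2). $\square$

## 4 Concluding Remarks

The proof separates the roles of the hypotheses, and this has two consequences.

First, the proof of Lemma 2 uses only full column rank, inequality (3), and the signs $\alpha_k\ge0$ and $d^k\ge0$. It needs no continuity or boundedness of the scaling and no positive lower bound on the step. So, when $A$ has full column rank, the iterates converge for every choice of positive scaling vectors in Step 1. This includes the entrywise powers $d=x$, $x^2$ and $x^3$ tested numerically in Ref. 1. The particular IPG scaling is needed only to prove that the limit is optimal, which we do not claim for other scalings.

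Second, for a totally nonnegative problem the rank assumption is essential only for uniqueness and for the passage from $Ax^k\to Az$ to $x^k\to z$. Without it the iterates are still bounded, because $0\le A_{ji}x_i^k\le(Ax^k)_j$ and every column of $A$ has a positive entry. The proof of Lemma 2 then gives $Ax^k\to Az$ and $g^k\to\nabla q(z)$ for any limit point $z$, and the ratio test applies unchanged. Hence, for a totally nonnegative problem of any rank, $\{Ax^k\}$ converges and every limit point of the IPG iterates solves (1).
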